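\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Br}{\mathcal{B}_r}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Iterated dominance and decay bounds for inverses of one-sided banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove exponential decay bounds for the lower triangular part of the inverse of a lower band matrix under an iterated dominance hypothesis. The matrix must be reachable from an invertible upper triangular one by finitely many perturbations that respect the lower band, each of relative size less than one, all measured in the $1$-norm or all in the $2$-norm. A single step contains the diagonally dominant case treated by Boito and Eidelman. The sizes of the steps combine by the addition law of the hyperbolic tangent, and the resulting rate is optimal in the $2$-norm. For families of fixed lower bandwidth with bounded norms and bounded inverses, the hypothesis is also necessary for uniform exponential decay.
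\end{abstract}

\section{Introduction}

Inverses of banded matrices are usually full, but their entries are often negligible far from the diagonal. The standard quantitative form of this fact is a bound
\begin{equation}\label{general}
|A^{-1}(i,j)|\le M\gamma^{|i-j|},\qquad 0<\gamma<1,
\end{equation}
valid for a whole family of $N\times N$ matrices with constants that do not depend on $N$.

For two-sided banded matrices, bounds on $\|A\|$ and $\|A^{-1}\|$ are enough to guarantee \eqref{general}. This goes back to Demko \cite{Demko}, de Boor \cite{deBoor}, and Demko, Moss and Smith \cite{DMS}. Theorems of Wiener type treat many other classes defined by off-diagonal decay; see \cite{Jaffard}, and \cite{BK}, which includes classes with one-sided exponential decay. Explicit estimates for diagonally dominant matrices and $M$-matrices can be found in \cite{EP,Nabben,Ostrowski}.

The situation is different for a lower band matrix of order $r$, for which $A(i,j)=0$ when $i-j>r$ and the upper triangular part is unrestricted. Here one asks for \eqref{general} when $i\ge j$, and conditioning no longer decides the matter. For instance, the cyclic shift is a unitary lower band matrix of order $1$, and its inverse has the entry $1$ in position $(N,1)$. Some further hypothesis is therefore needed. Polynomial approximation can be used if the field of values avoids the origin \cite{BB,PS}. Boito and Eidelman \cite[Theorems 3.1 and 3.2]{BE} assume instead the column dominance condition
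\begin{equation}\label{dd}
\sum_{i\ne k}|A(i,k)|\le\mu|A(k,k)|,\qquad k=1,\dots,N,
\end{equation}
with $0<\mu<1$. From a quasiseparable LU representation of $A^{-1}$ they obtain
\begin{equation}\label{BEbound}
|A^{-1}(i,j)|\le\frac{1+\mu^2}{(1-\mu)(1-\mu^2)\min_k|A(k,k)|}\;\mu^{(i-j)/r},\qquad i\ge j.
\end{equation}
Neither hypothesis is necessary for decay: both fail as soon as one diagonal entry vanishes.

In this paper we extend \eqref{BEbound} to a hypothesis that is necessary and sufficient. Condition \eqref{dd} says that $A$ is a perturbation of its diagonal of relative size at most $\mu$. We allow $n$ successive lower banded perturbations of an upper triangular matrix, of relative sizes $\mu_1,\dots,\mu_n<1$ in the $p$-norm, where $p=1$ or $p=2$. Their sum may be arbitrarily large, and the final matrix need not have an LU factorization. We show that \eqref{general} holds for $i\ge j$ with
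\[
\gamma^r=\tanh(\artanh\mu_1+\dots+\artanh\mu_n),\qquad M\le 6\|A^{-1}\|_p .
\]
For $p=2$ this rate is optimal for every choice of $r,\mu_1,\dots,\mu_n$. Conversely, every bounded family of lower band matrices of order $r$ that satisfies \eqref{general} for $i\ge j$ is obtained in a bounded number of steps of size $1/2$.

The case $n=1$ amounts to a Neumann series, and we claim no novelty for it. From the second step on, the relative perturbations are no longer banded, and the leading principal submatrices may become singular. We therefore work with the subspaces spanned by the leading columns of $A$. The main point is to attach to them a quantity that grows by at most a factor $(1+\mu)/(1-\mu)$ in a step of size $\mu$. To pass from this quantity to decay we adapt two known devices: Datko's summation argument \cite{Datko} for $p=1$, and for $p=2$ the test function argument that Wei \cite{Wei}, following Helffer and Sj\"ostrand \cite{HS}, used for contraction semigroups. Orthogonal state space descriptions like the one used below are standard \cite{DV,EGH}. A scalar relative of our problem, the motion of zeros along paths of bounded analytic functions, is studied in \cite{NS}. To our knowledge, the bound for $n\ge2$ and its converse are new.

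Section \ref{sec:back} fixes the notation. Section \ref{sec:main} states the main result, Theorem \ref{main}, with its consequences, and Section \ref{sec:proof} proves it. The converse is derived from a QR factorization in Section \ref{sec:QR}. Examples and open questions occupy Sections \ref{sec:ex} and \ref{sec:concl}.

\section{Background}\label{sec:back}

Matrices are complex, and submatrices are written in MATLAB notation. Throughout, $r\ge1$ is an integer and $p\in\{1,2\}$. We write $\|\cdot\|_p$ for the vector $p$-norm and the induced matrix norm, and $\dist_p$ for the associated distance. Let $E_k=\operatorname{span}(e_1,\dots,e_k)$, with $E_k=\{0\}$ for $k\le0$ and $E_k=\C^N$ for $k\ge N$. A matrix $A$ is lower banded of order $r$ exactly when $AE_k\subset E_{k+r}$ for all $k$. We denote by $\Br$ the set of invertible matrices with this property.

\begin{definition}\label{def:seq}
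Let $A,\tilde A\in\Br$ and $0<\mu<1$. We say that $\tilde A$ is \emph{$\mu$-dominated by $A$} in the $p$-norm if
\[
\|(\tilde A-A)A^{-1}\|_p\le\mu .
\]
A \emph{$p$-dominance sequence} for $A$ with \emph{ratios} $\mu_1,\dots,\mu_n\in(0,1)$ is a sequence $A_0,A_1,\dots,A_n=A$ in $\Br$ such that $A_0$ is upper triangular and each $A_l$, $l\ge1$, is $\mu_l$-dominated by $A_{l-1}$ in the $p$-norm.
\end{definition}

We measure decay by the numbers
\[
\theta_{h,p}(A)=\sup\big\{\dist_p(x,AE_{k+(h-1)r}):\ k\in\Z,\ x\in E_k,\ \|x\|_p\le1\big\},\qquad h\ge1 .
\]
They are nonincreasing in $h$ and vanish for large $h$. The next lemma converts them into bounds for matrix entries.

\begin{lemma}\label{lem:ann}
Let $A\in\Br$, $1\le j\le N$ and $h\ge1$. If a matrix $X$ with $N$ columns annihilates $AE_{j+(h-1)r}$, then $\|X(:,1:j)\|_p\le\theta_{h,p}(A)\|X\|_p$.
\end{lemma}

\begin{proof}
For $x\in E_j$ we have $Xx=X(x-\xi)$ for every $\xi\in AE_{j+(h-1)r}$. Choose $\xi$ nearest to $x$.
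\end{proof}

We also recall the finite-dimensional case of Arveson's distance formula \cite{Arveson}, which is needed only in Corollary \ref{cor:reg}. For every $N\times N$ matrix $X$,
\begin{equation}\label{arveson}
\min_{V\text{ upper triangular}}\|X-V\|_2=\max_{1\le k<N}\|X(k+1:N,1:k)\|_2 .
\end{equation}

\section{Iterated dominance bounds: the main result}\label{sec:main}

\begin{theorem}\label{main}
Let $p\in\{1,2\}$ and let $A\in\Br$ have a $p$-dominance sequence $A_0,\dots,A_n$ with ratios $\mu_1,\dots,\mu_n$. Define $\sigma\in(0,1)$ by
\begin{equation}\label{sigma}
\frac{1+\sigma}{1-\sigma}=\prod_{l=1}^n\frac{1+\mu_l}{1-\mu_l},
\qquad\text{that is,}\qquad
\sigma=\tanh\Big(\sum_{l=1}^n\artanh\mu_l\Big).
\end{equation}
Let $K=1$ if $n=1$. Otherwise let $K=\eu$ for $p=1$ and $K=6$ for $p=2$. Then
\begin{equation}\label{thetabound}
\theta_{m,p}(A)\le K\sigma^m,\qquad m\ge1 .
\end{equation}
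For $i\ge j$ and every nonempty set $J\subset\{i,\dots,N\}$ of rows,
\begin{equation}\label{block}
\|A^{-1}(J,1:j)\|_p\le K\,\sigma^{\lceil (i-j)/r\rceil}\,\|A^{-1}(J,1:N)\|_p .
\end{equation}
In particular, $|A^{-1}(i,j)|\le M\gamma^{i-j}$ for $i\ge j$, with
\begin{equation}\label{entry}
\gamma=\sigma^{1/r},\qquad M=K\|A^{-1}\|_p\le\frac{K\|A_0^{-1}\|_p}{\prod_{l=1}^n(1-\mu_l)} .
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:proof}. Note that $K\le6$ whatever the values of $N$, $r$ and $n$, and that no decay is required of the upper triangular part of $A$.

\begin{remark}\label{rem:BE}
Condition \eqref{dd} is the case $p=n=1$, $A_0=\operatorname{diag}(A)$. Then \eqref{entry} gives \eqref{BEbound} without the factor $(1+\mu^2)/(1-\mu^2)$. An argument of Ostrowski \cite{Ostrowski} improves the constant further. Let $y=A^{-1}(i,1:N)$. The equations $(yA)(k)=0$, $k\ne i$, give $|y(k)|\le\mu\max_l|y(l)|$, so the maximum is attained at $l=i$. Then $(yA)(i)=1$ gives $(1-\mu^2)|A(i,i)|\,|y(i)|\le1$. By \eqref{block} with $J=\{i\}$,
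\[
|A^{-1}(i,j)|\le\frac{\mu^{\lceil(i-j)/r\rceil}}{(1-\mu^2)|A(i,i)|},\qquad i\ge j .
\]
\end{remark}

Next we show that the addition law \eqref{sigma} is exact in the $2$-norm. Let $Z$ be the $r$-th power of the $N\times N$ lower shift, so that $Ze_k=e_{k+r}$ for $k\le N-r$ and $Ze_k=0$ otherwise.

\begin{proposition}\label{prop:sharp}
Let $p=2$ and fix $r$ and $\mu_1,\dots,\mu_n\in(0,1)$. Then $\sigma$ cannot be replaced by a smaller number in \eqref{block} or \eqref{entry}, even if $K$ is allowed to depend on $r,\mu_1,\dots,\mu_n$.
\end{proposition}

\begin{proof}
For $0\le s<1$ and $v\in\C^N$,
\[
\|(I-sZ)v\|_2^2-\|(sI-Z)v\|_2^2=(1-s^2)\big(\|v\|_2^2-\|Zv\|_2^2\big)\ge0,
\]
and hence
\begin{equation}\label{mob}
\|(sI-Z)(I-sZ)^{-1}\|_2\le1 .
\end{equation}
Put $\sigma_0=0$, $c_0=1$, $A_0=I$, and
\[
\sigma_l=\frac{\sigma_{l-1}+\mu_l}{1+\mu_l\sigma_{l-1}},\qquad
c_l=c_{l-1}(1+\mu_l\sigma_{l-1}),\qquad A_l=c_l(I-\sigma_lZ).
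\]
Then $A_l-A_{l-1}=c_{l-1}\mu_l(\sigma_{l-1}I-Z)$, so by \eqref{mob} this is a $2$-dominance sequence with the given ratios. Moreover $\sigma_n=\sigma$, and $A=A_n$ satisfies
\[
A^{-1}(1+mr,1)=\sigma^m/c_n\ge(1-\sigma)\,\sigma^m\|A^{-1}\|_2
\]
whenever $mr<N$. Since $N$ is arbitrary, the claim follows.
\end{proof}

In the $2$-norm, a single step already covers all strongly regular matrices, that is, those whose leading principal submatrices are all invertible.

\begin{cor}\label{cor:reg}
Let $A\in\Br$ be strongly regular, and let $\kappa>1$ satisfy $\|A\|_2\|A(1:k,1:k)^{-1}\|_2\le\kappa$ for $1\le k<N$. Then $A$ has a $2$-dominance sequence with $n=1$ and ratio $(1-\kappa^{-2})^{1/2}$. Hence
\[
|A^{-1}(i,j)|\le\|A^{-1}\|_2\,(1-\kappa^{-2})^{(i-j)/(2r)},\qquad i\ge j .
\]
\end{cor}

\begin{proof}
Let $A=QR$ be a QR factorization and put $\mu=(1-\kappa^{-2})^{1/2}$. The matrix $Q(1:k,1:k)^{-1}=R(1:k,1:k)A(1:k,1:k)^{-1}$ has norm at most $\kappa$. The first $k$ rows of $Q$ are orthonormal, so $\|Q(1:k,k+1:N)\|_2\le\mu$. By \eqref{arveson} there is an upper triangular $V$ with $\|QV-I\|_2=\|V-Q^*\|_2\le\mu<1$. Thus $V$ is invertible, and $A$ is $\mu$-dominated by $A_0=V^{-1}R$.
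\end{proof}

Since $K$ is bounded independently of $n$, we can also let the steps become infinitesimal.

\begin{cor}\label{cor:path}
Let $A(t)$, $0\le t\le1$, be a continuous, piecewise $C^1$ path in $\Br$ with $A(0)$ upper triangular and $A(1)=A$. Then \eqref{thetabound} and \eqref{block} hold with $K=\eu$ for $p=1$, $K=6$ for $p=2$, and
\[
\sigma=\tanh\ell,\qquad \ell=\int_0^1\|\dot A(t)A(t)^{-1}\|_p\,dt .
\]
\end{cor}

\begin{proof}
We may assume $\ell>0$. By Gronwall's inequality,
\begin{equation}\label{gron}
\|A(t')A(t)^{-1}-I\|_p\le\exp\Big(\int_t^{t'}\|\dot AA^{-1}\|_p\Big)-1,\qquad t\le t'.
\end{equation}
Split $[0,1]$ into $n$ intervals, each contributing $\ell/n$ to the integral. For large $n$ this gives a dominance sequence with all ratios equal to $\eu^{\ell/n}-1$. It remains to note that $n\artanh(\eu^{\ell/n}-1)\to\ell$.
\end{proof}

Finally, Theorem \ref{main} accounts for every instance of uniform exponential decay among well-conditioned lower band matrices.

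\begin{theorem}\label{thm:iff}
Let $p\in\{1,2\}$ and let $\mathcal F$ be a family of matrices in $\Br$, of arbitrary sizes, on which $\|A\|_p$ and $\|A^{-1}\|_p$ are bounded. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $M>0$ and $0<\gamma<1$ such that $|A^{-1}(i,j)|\le M\gamma^{i-j}$ for all $A\in\mathcal F$ and $i\ge j$.
\item[(ii)] There is $n$ such that every $A\in\mathcal F$ has a $p$-dominance sequence with ratios $\mu_1=\dots=\mu_n=1/2$.
\end{enumerate}
\end{theorem}

The implication (ii)$\Rightarrow$(i) is contained in Theorem \ref{main}. The other one is proved in Section \ref{sec:QR}.

\section{Proof of the iterated dominance bounds}\label{sec:proof}

Fix $k\in\Z$. For $a\in\Z$ put $F_a=E_{k+ar}$, and let $P_a$ be the coordinate projection onto $F_a$. If $A\in\Br$, then $AF_a\subset F_{a+1}$. More generally,
\begin{equation}\label{key}
C(AF_a)\subset F_{a+1}\quad\text{whenever $CA$ is lower banded of order $r$.}
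\end{equation}
This property will stand in for bandedness of the relative perturbations. We first prove a growth estimate for each of the two norms.

For the $1$-norm, define
\[
\Lambda(A)=\sup\Big\{\sum_{b\ge a}\dist_1(x,AF_b):\ a\in\Z,\ x\in F_a,\ \|x\|_1\le1\Big\}.
\]
This number is finite, since only finitely many $F_b$ differ from both $\{0\}$ and $\C^N$. It is zero if $A$ is upper triangular.

\begin{lemma}\label{lem:one}
If $\tilde A$ is $\mu$-dominated by $A$ in the $1$-norm, then
\[
1+2\Lambda(\tilde A)\le\frac{1+\mu}{1-\mu}\,\big(1+2\Lambda(A)\big).
\]
\end{lemma}

\begin{proof}
Let $C=(\tilde A-A)A^{-1}$ and take $x\in F_a$ with $\|x\|_1\le1$. For $b\ge a$ write $x=\xi+w$, where $\xi\in AF_b$ and $\|w\|_1=\dist_1(x,AF_b)$. Then $(I+C)\xi\in\tilde AF_b$, and $C\xi=P_{b+1}C\xi$ by \eqref{key}. Therefore
\[
x-(I+C)\xi=w+P_{b+1}Cw-P_{b+1}Cx,
\]
which gives
\begin{equation}\label{onestep}
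\dist_1(x,\tilde AF_b)\le(1+\mu)\dist_1(x,AF_b)+\dist_1(P_{b+1}Cx,\tilde AF_b).
\end{equation}
Put $v_c=(P_c-P_{c-1})Cx\in F_c$. We have $P_{b+1}Cx=\sum_{c\le b+1}v_c$ and $\sum_c\|v_c\|_1=\|Cx\|_1\le\mu$. Hence
\[
\sum_{b\ge a}\dist_1(P_{b+1}Cx,\tilde AF_b)
\le\sum_c\sum_{b\ge c-1}\dist_1(v_c,\tilde AF_b)
\le\mu\big(1+\Lambda(\tilde A)\big),
\]
where the term with $b=c-1$ was bounded by $\|v_c\|_1$. Summing \eqref{onestep} over $b\ge a$ and taking the supremum, we obtain
\[
\Lambda(\tilde A)\le(1+\mu)\Lambda(A)+\mu\big(1+\Lambda(\tilde A)\big).
\]
This is equivalent to the assertion.
\end{proof}

For the $2$-norm, let $\Pi_a$ be the orthogonal projection onto $AF_a$, and let $Y_a$ be the orthogonal complement of $AF_a$ in $F_{a+1}$. The dimension $d_a$ of $Y_a$ does not depend on $A\in\Br$, and $\sum_ad_a=N$. Choose an $N\times d_a$ matrix $O_a$ whose columns form an orthonormal basis of $Y_a$; it is empty if $d_a=0$. Thus
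\begin{equation}\label{split}
P_{a+1}=\Pi_a+O_aO_a^* .
\end{equation}
Define a nilpotent block shift $T$ on $\bigoplus_a\C^{d_a}$ by
\[
(Ty)_a=T_ay_{a-1},\qquad T_a=O_a^*O_{a-1},
\]
and set
\[
\Phi=(I+T)(I-T)^{-1},\qquad \rho(A)=\|\Phi\|_2 .
\]
The number $\rho(A)$ does not depend on the choice of bases, and it is unchanged if $A$ is multiplied by a nonzero scalar. If $A$ is upper triangular, the spaces $Y_a$ are mutually orthogonal, so $T=0$ and $\rho(A)=1$.

\begin{lemma}\label{lem:harnack}
Let $A(t)$, $0\le t\le\ell$, be a smooth path in $\Br$ with $\|\dot AA^{-1}\|_2\le1$. Then $\rho(A(\ell))\le\eu^{2\ell}\rho(A(0))$.
\end{lemma}

\begin{proof}
All norms in this proof are $2$-norms. Put $C=\dot AA^{-1}$, and note that \eqref{key} applies to $C$.

The projection $\Delta_a=P_{a+1}-\Pi_a$ onto $Y_a$ is smooth in $t$. We transport the initial bases by Kato's equation $\dot O_a=(\dot\Delta_a\Delta_a-\Delta_a\dot\Delta_a)O_a$, whose solution spans the range of $\Delta_a(t)$ for every $t$ \cite[Ch.~II, \S4.2]{Kato}. The coefficient matrix is skew-Hermitian, so the columns stay orthonormal. Also $O_a^*\dot O_a=0$, because $\Delta_aO_a=O_a$.

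The columns of $\dot O_a$ lie in $F_{a+1}$ and are orthogonal to $Y_a$. Hence they lie in $AF_a$. Differentiating $O_a^*AP_a=0$ gives $(\dot O_a^*+O_a^*C)\Pi_a=0$, and so
\[
\dot O_a^*=-O_a^*C\Pi_a .
\]
The columns of $\dot O_{a-1}$ lie in $AF_{a-1}\subset AF_a$, so $O_a^*\dot O_{a-1}=0$. Let $\Gamma_a=\Pi_a-\Pi_{a-1}$, which is an orthogonal projection. Since $\Pi_{a-1}O_{a-1}=0$, we find
\[
\dot T_a=-O_a^*C\,\Gamma_aO_{a-1}.
\]
For any vectors $y,z$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{cs}
|z^*\dot Ty|^2\le\Big(\sum_a\|\Gamma_aO_{a-1}y_{a-1}\|^2\Big)\Big(\sum_a\|\Gamma_aC^*O_az_a\|^2\Big).
\end{equation}

We compute the two sums. The vector $O_{a-1}y_{a-1}$ belongs to $F_{a+1}$ and is annihilated by $\Pi_{a-1}$. By \eqref{split},
\[
\|y_{a-1}\|^2=\|\Gamma_aO_{a-1}y_{a-1}\|^2+\|T_ay_{a-1}\|^2 .
\]
So the first sum in \eqref{cs} equals $\|y\|^2-\|Ty\|^2$.

For the second sum, put $B_a=\Pi_aC^*O_a$ and $B=\bigoplus_aB_a$, so that $\|B\|\le1$. By \eqref{key} we have $\Pi_{a-1}C^*=\Pi_{a-1}C^*P_a$. By \eqref{split} and $\Pi_{a-1}O_a=0$ we have $P_aO_a=O_{a-1}T_a^*$. Therefore $\Pi_{a-1}C^*O_a=B_{a-1}T_a^*$, and
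\[
\|\Gamma_aC^*O_az_a\|^2=\|B_az_a\|^2-\|B_{a-1}T_a^*z_a\|^2 .
\]
So the second sum equals $\|Bz\|^2-\|BT^*z\|^2$.

Using $\|v\|^2-\|w\|^2\le\|v-w\|\,\|v+w\|$ in both factors, we get
\[
|z^*\dot Ty|^2\le\|(I-T)y\|\,\|(I+T)y\|\,\|(I-T^*)z\|\,\|(I+T^*)z\| .
\]
Take $y=(I-T)^{-1}f$ and $z=(I-T^*)^{-1}g$, where $f,g$ are unit vectors. The right-hand side becomes $\|\Phi f\|\,\|\Phi^*g\|\le\|\Phi\|^2$. Since $\Phi=2(I-T)^{-1}-I$, we also have $g^*\dot\Phi f=2z^*\dot Ty$. Thus $\|\dot\Phi\|\le2\|\Phi\|$, and Gronwall's inequality completes the proof.
\end{proof}

\begin{cor}\label{cor:two}
If $\tilde A$ is $\mu$-dominated by $A$ in the $2$-norm, then
\[
\rho(\tilde A)\le\frac{1+\mu}{1-\mu}\,\rho(A).
\]
\end{cor}

\begin{proof}
The matrix $X=\mu^{-1}(\tilde A-A)A^{-1}$ is a contraction. The path
\[
A(t)=\big((\cosh t)I+(\sinh t)X\big)A,\qquad 0\le t\le\artanh\mu,
\]
lies in $\Br$ and joins $A$ to a scalar multiple of $\tilde A$. For every vector $v$,
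\[
\|(\sinh t)v+(\cosh t)Xv\|_2^2-\|(\cosh t)v+(\sinh t)Xv\|_2^2=\|Xv\|_2^2-\|v\|_2^2\le0 .
\]
Hence $\|\dot AA^{-1}\|_2\le1$, and Lemma \ref{lem:harnack} applies with $\eu^{2\ell}=(1+\mu)/(1-\mu)$.
\end{proof}

One more elementary estimate will make the constants absolute.

\begin{lemma}\label{lem:g}
If $0<\tau<1$ and $g=\lfloor1/(1-\tau)\rfloor$, then $\tau^{g-1}\ge g(1-\tau)\tau^{g-1}\ge1/\eu$.
\end{lemma}

\begin{proof}
We have $1/(g+1)<1-\tau\le1/g$, which gives the first inequality. The function $\delta\mapsto g\delta(1-\delta)^{g-1}$ increases on $[0,1/g]$, and its value at $1/(g+1)$ is $(1+1/g)^{-g}\ge1/\eu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k$ be arbitrary, let $x\in E_k=F_0$, and put
\[
u_h=\dist_p(x,AF_{h-1}),\qquad h\ge0 .
\]
This sequence is nonincreasing and eventually zero, and $u_0\le\|x\|_p$. To prove \eqref{thetabound}, it suffices to show that
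\begin{equation}\label{goal}
u_m\le K\sigma^mu_0,\qquad m\ge1 .
\end{equation}
Choose $w_h\in x+AF_{h-1}$ with $\|w_h\|_p=u_h$. Then
\begin{equation}\label{resid}
w_h\in F_h,\qquad u_l=\dist_p(w_h,AF_{l-1})\quad\text{for } l\ge h .
\end{equation}

{\bf Part 1: $n=1$.} Since $A_0^{-1}F_h=F_h$, the vector $AA_0^{-1}w_h$ lies in $AF_h$. Thus $u_{h+1}\le\|(I-AA_0^{-1})w_h\|_p\le\mu_1u_h$, and \eqref{goal} holds with $K=1$.

{\bf Part 2: $p=1$.} Applying Lemma \ref{lem:one} $n$ times gives $\Lambda(A)\le\sigma/(1-\sigma)$. Let $s_h=\sum_{l>h}u_l$. By \eqref{resid},
\[
s_h\le\frac{\sigma}{1-\sigma}\,u_h,\qquad h\ge0 .
\]
For $h\ge1$ we substitute $u_h=s_{h-1}-s_h$ and get $s_h\le\sigma s_{h-1}$. Hence $s_h\le\sigma^{h+1}u_0/(1-\sigma)$.

Take $g$ from Lemma \ref{lem:g} with $\tau=\sigma$. If $m<g$, then $\sigma^m\ge1/\eu$, and \eqref{goal} follows from $u_m\le u_0$. If $m\ge g$, then $gu_m\le s_{m-g}$, so
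\[
u_m\le\frac{\sigma^m}{g(1-\sigma)\sigma^{g-1}}\,u_0\le\eu\,\sigma^mu_0 .
\]

{\bf Part 3: $p=2$.} Corollary \ref{cor:two} gives $\rho(A)\le(1+\sigma)/(1-\sigma)$. In other words,
\begin{equation}\label{cayley}
(1-\sigma)\|(I+T)\eta\|_2\le(1+\sigma)\|(I-T)\eta\|_2\qquad\text{for all }\eta .
\end{equation}
The rest of this part is a discrete version of the argument in \cite[Section 2]{Wei}.

Put $y_a=O_a^*x$ for $a\ge-1$. By \eqref{split}, $\|y_{h-1}\|_2=u_h$ for $h\ge0$, and $y_a=T_ay_{a-1}$ for $a\ge0$. Let $\alpha_0,\alpha_1,\dots$ be real numbers and let $\alpha_{-1}=0$. Define $\eta_{h-1}=\alpha_hy_{h-1}$ for $h\ge0$, and $\eta_a=0$ for $a<-1$. Then $((I\pm T)\eta)_{h-1}=(\alpha_h\pm\alpha_{h-1})y_{h-1}$, so \eqref{cayley} becomes
\begin{equation}\label{test}
\sum_{h\ge0}q_hu_h^2\ge0,
\end{equation}
where
\begin{align*}
q_h&=\tfrac14(1+\sigma)^2(\alpha_h-\alpha_{h-1})^2-\tfrac14(1-\sigma)^2(\alpha_h+\alpha_{h-1})^2\\
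&=(\sigma\alpha_h-\alpha_{h-1})(\alpha_h-\sigma\alpha_{h-1}).
\end{align*}
In particular, $q_h=0$ whenever $\alpha_h=\sigma^{\pm1}\alpha_{h-1}$.

Suppose first that $\sigma\le4/5$. Choose $\alpha_h=\sigma^{-h}$ for $0\le h<m$, then $\alpha_m=\frac12(\sigma+\sigma^{-1})\alpha_{m-1}$, and $\alpha_h=\sigma\alpha_{h-1}$ for $h>m$. The only nonzero coefficients in \eqref{test} are
\[
q_0=\sigma,\qquad q_m=-\tfrac14(1-\sigma^2)^2\sigma^{1-2m}.
\]
Hence $u_m\le2(1-\sigma^2)^{-1}\sigma^mu_0\le6\sigma^mu_0$.

Now suppose that $\sigma>4/5$, and take $g$ from Lemma \ref{lem:g} with $\tau=\sigma^2$. If $m\le2g-2$, then $\sigma^m\ge1/\eu$ and \eqref{goal} is trivial. Otherwise choose
\[
\alpha_h=\begin{cases}
h+1,&0\le h<g,\\
\sigma^{-1}\alpha_{h-1},&g\le h\le m-g,\\
\alpha_{h-1},&m-g<h\le m,\\
\sigma\alpha_{h-1},&h>m .
\end{cases}
\]
For the $g$ indices in the first range, $q_h\le(1+\sigma)^2/4$ and $u_h\le u_0$. For the $g$ indices in the third range, $q_h=-(1-\sigma)^2\alpha_{m-g}^2$ and $u_h\ge u_m$, where $\alpha_{m-g}=g\sigma^{2g-1-m}$. All other $q_h$ vanish. By \eqref{test} and Lemma \ref{lem:g},
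\[
u_m\le\frac{(1+\sigma)\,u_0}{2(1-\sigma)\alpha_{m-g}}
=\frac{(1+\sigma)^2}{2\sigma}\cdot\frac{\sigma^mu_0}{g(1-\sigma^2)\sigma^{2(g-1)}}
\le\frac{81}{40}\,\eu\,\sigma^mu_0\le6\sigma^mu_0 .
\]
This proves \eqref{thetabound} in all cases.

{\bf Part 4: the entries of $A^{-1}$.} For $i=j$, \eqref{block} is trivial. For $i>j$ let $m=\lceil(i-j)/r\rceil$. Then $j+(m-1)r<i$, so $A^{-1}(J,1:N)$ annihilates $AE_{j+(m-1)r}$, and Lemma \ref{lem:ann} gives \eqref{block}. Finally, \eqref{entry} follows from $\sigma^m\le\gamma^{i-j}$ and $\|A_l^{-1}\|_p\le\|A_{l-1}^{-1}\|_p/(1-\mu_l)$.
\end{proof}

\section{A QR-based converse}\label{sec:QR}

For $A\in\Br$, let $\lambda(A)$ be the least $h\ge1$ with $\theta_{h,2}(A)\le1/2$. It is a decay length, measured in blocks of size $r$. We connect $A$ to a triangular matrix by undoing the rotations of its QR factorization, many at a time.

\begin{proposition}\label{prop:path}
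Let $A\in\Br$. There is a continuous, piecewise smooth path $A(t)=Q(t)R$, $0\le t\le\ell$, in $\Br$ such that $R$ is upper triangular, $Q(t)$ is unitary, $A(0)=R$, $A(\ell)=A$, and
\[
\|\dot AA^{-1}\|_2\le1,\qquad \ell\le\frac{\pi r}{2}\big(4+\log_2\lambda(A)\big).
\]
\end{proposition}

\begin{proof}
All norms in this proof are $2$-norms.

{\bf Part 1: factorization.} Triangularize $A$ column by column. At step $k$, the part of the current $k$-th column on and below the diagonal is nonzero and supported in rows $k,\dots,\min(k+r,N)$. It is thus a multiple of $(\cos\varphi)e_k+(\sin\varphi)f$, where $0\le\varphi\le\pi/2$ and $f\in E_{k+r}$ is a unit vector orthogonal to $E_k$. Multiplication by $\exp(-H_k)$, with $H_k=\varphi(fe_k^*-e_kf^*)$, eliminates its subdiagonal entries. We obtain
\[
A=\exp(H_1)\cdots\exp(H_{N-1})R,\qquad H_k^*=-H_k,\qquad\|H_k\|\le\pi/2 .
\]
Put $H_k=0$ for $k\ge N$, and group the factors as
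\[
G_a(t)=\exp(tH_{(a-1)r+1})\cdots\exp(tH_{ar}),\qquad a\ge1 .
\]
For any parameters $t_a\in[0,1]$, let $G_a=G_a(t_a)$ and $Q=G_1G_2\cdots$. Then $QR\in\Br$, because the exponentials with $k>j$ fix $E_j$ pointwise and the others preserve $E_{j+r}$.

Let $F_a=E_{ar}$, let $P_a$ be the projection onto $F_a$, and put $W_a=P_{a+1}-P_{a-1}$. The unitary matrix $G_a$ commutes with $W_a$ and is the identity on its kernel. For $a\le b$ define
\[
\Omega(a,b)=P_aG_a\cdots G_b(I-P_b).
\]
This contraction depends only on $t_a,\dots,t_b$. If $a<b$, then $P_aG_a(I-P_{a+1})=0$ and $P_aG_{a+1}\cdots G_b(I-P_b)=0$. We may therefore insert $(I-P_a)P_{a+1}$ after $G_a$, and induction gives
\begin{equation}\label{prod}
\Omega(a,b)=\Omega(a,a)\,\Omega(a+1,a+1)\cdots\Omega(b,b).
\end{equation}
When all parameters equal $1$, we have $\dist_2(x,AF_b)=\|(I-P_b)G_b^*\cdots G_1^*x\|$, and $G_{a-1}^*\cdots G_1^*$ maps $F_a$ isometrically onto itself. Consequently
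\begin{equation}\label{omega}
\|\Omega(a,b)\|\le\theta_{b-a+1,2}(A)\qquad\text{if }t_a=\dots=t_b=1 .
\end{equation}

{\bf Part 2: speed of a deformation.} Let $\mathcal A$ be a set of indices, no two of them consecutive. Suppose that the parameters $t_a$, $a\in\mathcal A$, move from $1$ to $0$ at unit speed while the others stay fixed. Then
\[
\dot QQ^*=\sum_{a\in\mathcal A}V_a(\dot G_aG_a^*)V_a^*,\qquad V_a=G_1\cdots G_{a-1}W_a,
\]
and $\|\dot G_aG_a^*\|\le\pi r/2$. Hence
\begin{equation}\label{speed}
\|\dot QQ^*\|\le\frac{\pi r}{2}\,\big\|(V_a^*V_b)_{a,b\in\mathcal A}\big\| .
\end{equation}
The diagonal blocks of this Gram matrix have norm at most $1$. For $a<b$ in $\mathcal A$,
\begin{equation}\label{gram}
\|V_a^*V_b\|=\|W_aG_{a+1}\cdots G_{b-1}W_b\|\le\|\Omega(a+1,b-1)\| .
\end{equation}

{\bf Part 3: the schedule.} Let $s=\lfloor\log_2\lambda(A)\rfloor+1$ and $L=2^s$, so that $L-1\ge\lambda(A)$. Start with all parameters equal to $1$.

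In stage $0$, let $\mathcal A$ consist of the multiples of $L$. By \eqref{omega}, $\|\Omega(a+1,a+L-1)\|\le1/2$ for $a\in\mathcal A$ throughout this stage. By \eqref{prod} and \eqref{gram}, $\|V_a^*V_b\|\le2^{-|a-b|/L}$. Thus the Gram matrix has norm at most $3$.

In stage $\nu=1,\dots,s$, let $\mathcal A$ consist of the odd multiples of $2^{s-\nu}$. Between any two of them lies an index $c$ treated in an earlier stage. For this index $G_c=I$, so $\Omega(c,c)=0$. The Gram matrix is then block diagonal and has norm at most $1$.

After stage $s$ we have $Q=I$. Reverse the path and rescale time in each stage according to \eqref{speed}. This gives speed at most $1$ and total time $\ell=\pi r(3+s)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Assume (i), and let $\beta$ bound $\|A\|_p$ on $\mathcal F$. The columns of $A\in\mathcal F$ have Euclidean norm at most $\beta$. Expanding $x=\sum_i(A^{-1}x)(i)\,Ae_i$, we find for $x\in E_k$ with $\|x\|_2\le1$ that
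\[
\dist_2(x,AE_{k+(h-1)r})\le\beta\sum_{i>k+(h-1)r}\ \sum_{j\le k}M\gamma^{i-j}\le\frac{\beta M\gamma^h}{(1-\gamma)^2}.
\]
So $\lambda(A)$ is bounded on $\mathcal F$, and the paths of Proposition \ref{prop:path} have $\ell\le\ell_0$ for some $\ell_0$ independent of $A$.

We show that $C=\dot AA^{-1}$ is bounded in the $1$-norm as well. Put $\tau=\tanh\ell_0$. Corollary \ref{cor:path}, applied to initial pieces of the path, gives $\theta_{h,2}(A(t))\le6\tau^h$ for all $t$ and $h$. Let $i>j$ and $m=\lceil(i-j)/r\rceil$. Since $\dot A$ is lower banded of order $r$, row $i$ of $C$ annihilates $A(t)E_{i-r-1}$, which contains $A(t)E_{j+(m-2)r}$. For $m\ge2$, Lemma \ref{lem:ann} yields
\[
|C(i,j)|\le6\tau^{m-1}.
\]
This also holds for $m=1$, because $\|C\|_2\le1$. The matrix $C=\dot QQ^*$ is skew-Hermitian, so $|C(j,i)|$ obeys the same bound. Therefore
\[
\|C\|_p\le v:=1+\frac{12r}{1-\tau},\qquad p=1,2 .
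\]
Choose $n\ge v\ell_0/\log(3/2)$. By \eqref{gron}, the matrices $A(l\ell/n)$, $0\le l\le n$, form a $p$-dominance sequence with all ratios $1/2$. This proves (ii).
\end{proof}

In the $2$-norm the equivalence has a quantitative form, which needs no assumption on conditioning.

\begin{cor}\label{cor:dist}
For $A\in\Br$, let $D(A)$ be the infimum of $\sum_l\artanh\mu_l$ over all $2$-dominance sequences for $A$. Then
\[
\frac12\log\frac{\lambda(A)}{3}\le D(A)\le\frac{\pi r}{2}\big(4+\log_2\lambda(A)\big).
\]
\end{cor}

\begin{proof}
For the upper bound, subdivide the path of Proposition \ref{prop:path} as in the proof of Corollary \ref{cor:path}. For the lower bound, take a sequence with $\sum_l\artanh\mu_l=d$. Then $-\log\sigma=2\artanh(\eu^{-2d})\ge2\eu^{-2d}$. By \eqref{thetabound},
\[
\lambda(A)\le1+\tfrac12(\log12)\,\eu^{2d}\le3\eu^{2d}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

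{\bf Example 1: two steps and a zero pivot.}
Let $N>r$ and $0<\mu,\varepsilon<1$. Let $U$ be any upper triangular matrix with $\|U\|_2\le\varepsilon$, and put
\[
A=I-\mu Z+U(\mu I-Z).
\]
By \eqref{mob}, the matrices $I$, $I-\mu Z$, $A$ form a $2$-dominance sequence with ratios $\mu,\varepsilon$. Hence
\[
|A^{-1}(i,j)|\le\frac{6}{(1-\mu)(1-\varepsilon)}\Big(\frac{\mu+\varepsilon}{1+\mu\varepsilon}\Big)^{\lceil(i-j)/r\rceil},\qquad i\ge j .
\]
For instance, take $\mu=\varepsilon=4/5$ and $U=\frac1{41}e_1(25e_{r+1}-20e_1)^*+U_1$, where $U_1$ is upper triangular with zero first row and $\|U_1\|_2\le1/100$. Then $A(1,1)=0$. So \eqref{dd} fails, $A$ has no LU factorization, and its field of values contains the origin. In general $A$ has no upper band either.

\medskip
{\bf Example 2: unitary Hessenberg matrices.}
Let $r=1$ and $A=Q_1\cdots Q_{N-1}$, where $Q_k$ is the rotation by an angle $\varphi\in(0,\pi/2)$ in the coordinates $k,k+1$. Each proper leading principal submatrix has smallest singular value $\cos\varphi$, and
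\[
|A^{-1}(i,1)|=\cos\varphi\,(\sin\varphi)^{i-1},\qquad i<N .
\]
Thus the rate in Corollary \ref{cor:reg} is attained, with $\kappa=1/\cos\varphi$. The matrix $A\otimes I_r$ shows the same for any order $r$.

For $\varphi=\pi/2$, the matrix $A$ is the cyclic shift up to signs, and $\lambda(A)=N$. By Corollary \ref{cor:dist}, $D(A)$ has exact order $\log N$, although $A$ is perfectly conditioned.

\medskip
{\bf Example 3: the rate in the $1$-norm.}
Given $\mu_1,\dots,\mu_n$, let $\tau_l=1-\prod_{k\le l}(1-\mu_k)$, with $\tau_0=0$, and let $A_l=I-\tau_lZ$. Then
\[
\|(A_l-A_{l-1})A_{l-1}^{-1}\|_1\le\frac{\tau_l-\tau_{l-1}}{1-\tau_{l-1}}=\mu_l,
\qquad A_n^{-1}(1+mr,1)=\tau_n^m\quad(mr<N).
\]
So for $p=1$ the best possible rate per block lies between $\tau_n$ and $\sigma$. From \eqref{sigma},
\[
1-\sigma=\frac{2\prod_l(1-\mu_l)}{\prod_l(1+\mu_l)+\prod_l(1-\mu_l)}\ge2^{1-n}(1-\tau_n).
\]
The two rates agree for $n=1$. We do not claim that $\sigma$ is optimal for $p=1$ and $n\ge2$.

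\section{Conclusions}\label{sec:concl}

The dominance hypothesis of \cite{BE} can be iterated without losing exponential decay in the lower triangular part of the inverse. The resulting bound has three main features:
\begin{itemize}
\item it contains \eqref{BEbound} with a smaller constant, and it applies to matrices that are neither diagonally dominant nor strongly regular;
\item its rate is explicit in the $1$-norm and the $2$-norm, and optimal in the $2$-norm;
\item for families of fixed lower bandwidth with bounded norms and bounded inverses, its hypothesis is equivalent to uniform exponential decay.
\end{itemize}

We have not determined the exact rate for $p=1$ and $n\ge2$, and our proofs do not cover other values of $p$. Moreover, checking a step beyond the first requires an estimate of $\|(A_l-A_{l-1})A_{l-1}^{-1}\|_p$, which is more work than checking \eqref{dd}. Section \ref{sec:QR} constructs a dominance sequence from a QR factorization, and it would be useful to have an inexpensive method for finding a nearly shortest one.

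\end{document}
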